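# Limits of Unambiguous Cluster Recovery Without the Density Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazooji and Shomorony call a $K$-clustering unambiguous if it is weakly separable and local maximum (LM) separable for a density parameter $N_p$, and they recover it exactly when $N_p$ is given. We determine how much of this guarantee survives, in the worst case over datasets of unrestricted size, if $N_p$ is not given or if LM-separability is relaxed by any factor $1+\eta$. For randomized algorithms, either change costs exactly as much as discarding LM-separability, even for points on a line. Exact recovery then takes a list of $\frac1K\binom{2K-2}{K-1}$ candidates. As $K\to\infty$, the best expected fraction of correctly clustered points that one output can guarantee is $(1+o(1))\log\log K/\log K$. For deterministic algorithms it is $\Theta(1/\log K)$. With $b\ge1$ bits of side information, the randomized formula holds with $K/b$ in place of $K$, provided $K/b\to\infty$. Error $\delta$ takes $2-(4\pi^2\ln 2+o(1))/\ln^2(1/\delta)$ bits per cluster, where first $K\to\infty$ and then $\delta\to0$.

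## I. Introduction

A dataset can have many plausible partitions into $K$ clusters, so a recovery guarantee needs a condition that selects one. Mazooji and Shomorony [1] give a condition in two parts. Weak separability requires each cluster to become connected before it reaches any other. LM-separability then compares the density peaks inside clusters with the gaps between clusters. They prove that at most one $K$-clustering satisfies both, and that their Minimal Seed Expansion (MSE) algorithm finds it.

Two improvements of this theorem suggest themselves. First, both conditions depend on the number $N_p$ of points used to measure density, which a user rarely knows. It is suggested in [1] that $N_p$ can be tuned with an internal quality score, and one would like a guarantee for some such rule. Second, LM-separability is a strict inequality, and one would like approximate recovery when it nearly holds.

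In this work, we find the limits of both improvements in the worst case over all finite datasets. Accuracy is the fraction of correctly clustered points. We show that

- as $N_p$ varies, a dataset can have a Catalan number of unambiguous $K$-clusterings, and no more;
- for randomized algorithms, withholding $N_p$, allowing any slack in LM-separability, and dropping LM-separability all give the same optimal accuracy, for every amount of side information;
- this accuracy tends to zero, at a rate that we determine, when there are $o(K)$ bits of side information;
- for large $K$, accuracy close to one takes almost two bits per cluster, with a second-order term that we also determine.

The lower bounds hold on the real line and regardless of running time. When $N_p$ is withheld, they hold even if both separability conditions are promised with an arbitrarily large margin.

After reviewing related work and notation, we state the results. We then give the constructions, followed by the algorithms and the matching bounds.

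## II. Related Work

The closest work other than [1] is that of Balcan, Blum and Vempala [2]. They introduced the list model used here and studied strict separation, under which each point is closer to all of its own cluster than to any other point. They showed that such a clustering is a pruning of a tree computable from the data, so that $2^{O(K)}$ candidates suffice. They also showed that $2^{K/2}$ candidates are needed for error of order $1/K$. Our theorems apply to strict separation as well, where they give the exact list size for zero error and the asymptotics for small constant error and for short lists. We are not aware of earlier tight bounds in these regimes.

Ackerman and Dasgupta [3] showed that an incremental algorithm needs $2^{K-1}$ centers to refine a strictly separated clustering. Vitale, Rajagopalan and Gentile [4] studied how many same-cluster queries identify a pruning of a given tree. The dependence of density-based clusterings on their parameters motivates multiparameter methods [5], and there are frameworks for selecting prunings by a quality measure [6].

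We use several classical tools. Our short-list algorithm is built on the Smith–Volterra–Cantor set. The recursion in Section VII counts binary trees of bounded height [7], and its passage time near $1/4$ is known [8]. Our comparison of general trees with balanced ones is in the spirit of [9].

## III. Preliminaries

A dataset $X$ is a finite metric space with $n$ points. Throughout, $K\ge2$, and $\log$ has base two. We write $k\ge2$ for the value of $N_p$.

We first recall the definitions of [1]. The sparsity $\epsilon_k(x)$ is the distance from $x$ to its $(k-1)$th nearest neighbor. Let $\epsilon(x,y)$ be the least $\epsilon$ for which some path from $x$ to $y$ in $X$ has all steps and all sparsities at most $\epsilon$. In particular, $\epsilon(x,x)=\epsilon_k(x)$. For a cluster $c$, let
$$\epsilon^*(c)=\max_{x,y\in c}\epsilon(x,y),\qquad g(c)=\min_{x\in c,\;y\notin c}\epsilon(x,y),\qquad p(c)=\min_{x\in c}\epsilon_k(x).$$
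Note that $g(c)\ge d(c,X\setminus c)$. A clustering $C$ is *weakly separable* if $\epsilon^*(c)<g(c)$ for all $c\in C$.

Put $A(x,y)=\epsilon(x,y)/\epsilon_k(x)$. A point $x$ is a local maximum if no point within distance $\epsilon_k(x)$ of it has smaller sparsity. Let $A^\ell(C)$ be the largest $A(x,y)$ such that $x$ is a local maximum, $y$ is in the cluster of $x$, and $\epsilon_k(y)\le\epsilon_k(x)$. Let $A^{\rm out}(C)$ be the smallest $A(z,y)$ such that $z$ has least sparsity in its cluster and $y$ lies outside that cluster. Then $C$ is *LM-separable* if $A^\ell(C)<A^{\rm out}(C)$, and *unambiguous* if it is also weakly separable. The definitions give
$$A^\ell(C)\le\max_{c\in C}\frac{\epsilon^*(c)}{p(c)},\qquad A^{\rm out}(C)\ge\min_{c\in C}\frac{g(c)}{p(c)}.\tag{1}$$

For $\gamma\ge1$, call $C$ *strongly separable with margin $\gamma$* if there is an $A$ such that $\epsilon^*(c)\le Ap(c)$ and $\gamma Ap(c)<g(c)$ for every $c\in C$. The case $\gamma=1$ is the strong separability of [1]. By (1), such a clustering is unambiguous, and both defining inequalities hold with a factor $\gamma$ to spare.

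All our trees are rooted and ordered, and every internal node has two children. We identify a node with the set of leaves below it. A *pruning* is a set of nodes that partitions the leaves, and a $K$-pruning is one with $K$ parts. There are $\mathrm{Cat}_{K-1}=\frac1K\binom{2K-2}{K-1}$ trees with $K$ leaves.

The accuracy $\mathrm{acc}(\hat C,C)$ is the maximum of $\frac1n\sum|\hat c\cap c|$ over one-to-one matchings between clusters of $\hat C$ and clusters of $C$, where the sum runs over matched pairs. Composing matchings shows that the error $1-\mathrm{acc}$ satisfies the triangle inequality. The *mass* of a set is the fraction of the points that it contains.

## IV. Results

### A. Dependence on the Density Parameter

Consider the twelve points in the groups
$$a=\{0,1,20\},\quad b=\{100,101,120\},\quad c=\{1000,1005,1010\},\quad d=\{1100,1105,1110\}.$$
For $N_p=2$, the clustering $[a,\,b,\,c\cup d]$ is weakly separable, with $A^\ell=18$ and $A^{\rm out}=80$. For $N_p=3$, the clustering $[a\cup b,\,c,\,d]$ is weakly separable, with $A^\ell=80/19$ and $A^{\rm out}=18$. Both are unambiguous, yet each has accuracy $1/2$ against the other. The four-group pattern is familiar from [2], [3]. Here the spacing inside the groups lets $N_p$ choose between the two answers. Our first theorem gives the full extent of this effect.

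**Theorem 1.** *A dataset has at most $\mathrm{Cat}_{K-1}$ distinct $K$-clusterings that are unambiguous for some $N_p$. For every $\gamma\ge1$, some $X\subset\mathbb R$ has $\mathrm{Cat}_{K-1}$ distinct $K$-clusterings, each strongly separable with margin $\gamma$ for some $N_p$.*

Thus uniqueness is independent of $N_p$ only when $K=2$. For $K\ge3$, no rule that chooses $N_p$ from the data recovers every clustering that is unambiguous for some $N_p$.

### B. Approximate Recovery

Fix $K$. We consider three families of pairs $(X,C)$, where $C$ is a $K$-clustering of $X$.

- $\mathcal U_\gamma$ (unknown parameter): $X\subset\mathbb R$, and $C$ is strongly separable with margin $\gamma$ for some $N_p$.
- $\mathcal R_{\eta,k}$ (relaxed inequality): $X\subset\mathbb R$, and for the known value $N_p=k$, $C$ is weakly separable and $A^\ell(C)<(1+\eta)A^{\rm out}(C)$.
- $\mathcal W$ (no LM-separability): $X$ is any dataset, and $C$ is weakly separable for some $N_p$.

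**Definition 1.** An $L$-list algorithm is a randomized map from $X$ to a list of at most $L$ clusterings, each with at most $K$ clusters. For a family $\mathcal F$, let
$$\alpha(\mathcal F,L)=\sup_{\text{algorithms}}\ \inf_{(X,C)\in\mathcal F}\ \mathbb E\max_{\hat C\in\text{list}}\mathrm{acc}(\hat C,C).$$

A list of size $2^b$ models $b$ bits of side information from someone who knows $C$ and the algorithm's random choices. It covers, for example, $b$ adaptive same-cluster queries. The theorem of [1] gives $\alpha(\mathcal R_{0,k},1)=1$.

**Theorem 2.** *For all $K\ge2$, $L\ge1$, $\gamma\ge1$, $\eta>0$ and $k\ge2$,*
$$\alpha(\mathcal U_\gamma,L)=\alpha(\mathcal R_{\eta,k},L)=\alpha(\mathcal W,L).$$

We denote the common value by $\alpha(K,L)$. The next two theorems evaluate it at both ends of its range.

**Theorem 3.** *For an integer $b\ge0$, let $R=K/\max(1,b)$. As $R\to\infty$,*
$$\alpha(K,2^b)=(1+o(1))\frac{\log\log R}{\log R}.$$

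**Theorem 4.** *Let $L(K,\delta)$ be the least $L$ with $\alpha(K,L)\ge1-\delta$. As $\delta\to0$, both $\liminf_{K\to\infty}$ and $\limsup_{K\to\infty}$ of $\frac1K\log L(K,\delta)$ are*
$$2-\frac{4\pi^2\ln2+o(1)}{\ln^2(1/\delta)}.$$
*The upper bound is achieved by a deterministic algorithm.*

In the appendix we show that the optimal accuracy of a deterministic algorithm with one output is $\Theta(1/\log K)$. The upper bound covers MSE with any deterministic tuning rule.

Theorems 2–4 and the appendix also hold for the family of strictly separated $K$-clusterings. Indeed, our algorithms use only a tree of which $C$ is a pruning, which [2] supplies, and the clusterings in Lemma 2 below are strictly separated.

## V. Constructions and Proof of Theorems 1 and 2

We first show that one tree contains all candidates, whatever the value of $N_p$. This is the analogue of the tree theorem of [2].

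**Lemma 1.** *For every $X$ there is a tree $T(X)$ with leaf set $X$ such that every clustering that is weakly separable for some $N_p$ is a pruning of $T(X)$.*

*Proof.* Let $G_t$ join the points at distance at most $t$. Any two components of the graphs $G_t$, $t\ge0$, are nested or disjoint. Let $T(X)$ be a tree that has all these components as nodes.

Let $C$ be weakly separable, let $c\in C$, and put $t=\epsilon^*(c)$. Since $t<g(c)$, the paths that connect $c$ at level $t$ stay inside $c$. So $c$ is connected in $G_t$. Suppose that $d(x,y)\le t$ for some $x\in c$ and some $y$ in another cluster $c'$. Then $\epsilon(x,y)\le\max(\epsilon^*(c),\epsilon^*(c'))$. This contradicts weak separability for whichever cluster attains the maximum. Hence $c$ is a component of $G_t$. ∎

Conversely, the unambiguous pruning can be prescribed separately for each $N_p$. In the next two lemmas, each leaf $u$ of a tree $T$ of height $H\ge1$ is replaced by a group $X_u$ of $n_u$ points. We write $X_v$ for the union of the groups below $v$, so that prunings of $T$ become clusterings of $X=\bigcup_uX_u$.

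**Lemma 2.** *Let $P_2,\dots,P_m$ be prunings of $T$, each with at least two parts. Let $\gamma\ge1$, and let $n_u\ge m$ for all $u$. The groups can be placed in $\mathbb R$ so that, for each $2\le k\le m$, $P_k$ is strongly separable with margin $\gamma$ for $N_p=k$.*

*Proof.* Let $q=1/(20\gamma)$, $N=\max_un_u$ and $a_k=(H+1)(N+1-k)$. Name the nodes by binary strings, and give $v=v_1\cdots v_j$ the position $o_v=\sum_{i=1}^jv_iq^{i-1}$. Let $j_k(u)$ be the depth of the node of $P_k$ that contains $u$, with $j_k(u)=0$ for $k>m$. Define
$$r_1(u)=0,\qquad r_k(u)=q^{a_k+j_k(u)}\quad(2\le k\le n_u),\qquad X_u=\{o_u+r_k(u):1\le k\le n_u\}.$$
Since $a_k-a_{k+1}=H+1$, we have $r_k(u)\le q\,r_{k+1}(u)$. Also $r_k(u)\le q^{H+1}$.

If $v$ has depth $j$, summing a geometric series gives $X_v\subset[o_v,o_v+2q^j]$. The two children of a node of depth $i$ are therefore at distance at least $q^i-2q^{i+1}\ge q^i/2$. So for $j\ge1$,
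$$\operatorname{diam}X_v\le2q^j,\qquad d(X_v,X\setminus X_v)\ge q^{j-1}/2.\tag{2}$$

Fix $k$ and a node $v\in P_k$ of depth $j$. Put $c=X_v$ and $r=q^{a_k+j}$, so that $r_k(u)=r$ for every leaf $u$ below $v$. By (2), the $k-1$ nearest neighbors of any $x\in X_u$ lie in $X_u$. Among any $k$ points of $X_u$, the rightmost has index at least $k$, so it is at distance at least $(1-q)r$ from the others. Hence $2\epsilon_k(x)\ge(1-q)r$. Since $\epsilon_k(o_u)=r$, we obtain $r/3\le p(c)\le r$.

Take $A=6q^{-a_k}$, which does not depend on $v$. As $|c|\ge k$, we have $\epsilon^*(c)\le\operatorname{diam}c$. Therefore
$$\epsilon^*(c)\le2q^j\le Ap(c),\qquad \gamma Ap(c)\le6\gamma q^j<q^{j-1}/2\le g(c).\qquad∎$$

The sequence $P_k$ may have repeats. Each candidate can thus be made to persist over as long a range of $N_p$ as we like.

**Lemma 3.** *Let $\eta>0$, $k\ge2$, and $n_u\ge k$ for all $u$. The groups can be placed in $\mathbb R$ so that, for $N_p=k$, every pruning $C$ with at least two parts is weakly separable and has $A^\ell(C)<(1+\eta)A^{\rm out}(C)$.*

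*Proof.* Make each group an arithmetic progression with step $1/k$, and place the groups in leaf order. Put $g_i=1+\eta(H-i)/H$ for $0\le i\le H$. Between consecutive groups whose lowest common ancestor has depth $i$, leave a gap $g_i$.

All sparsities are less than one, and every group has the same least sparsity $p=\lfloor k/2\rfloor/k$. A node of depth $j\ge1$ gives a cluster $c$ with $\epsilon^*(c)\le g_j<g_{j-1}\le g(c)$. This proves weak separability. By (1), $A^\ell(C)\le(1+\eta)/p$ and $A^{\rm out}(C)>1/p$. ∎

*Proof of Theorem 1.* A $K$-pruning of $T(X)$ is determined by the shape of the tree formed by its parts and their ancestors. That tree has $K$ leaves, so Lemma 1 gives the upper bound. Every shape occurs in the complete tree of height $K-1$. Apply Lemma 2 to a list of all its $K$-prunings. ∎

*Proof of Theorem 2.* Let $\alpha_{\rm tree}$ be the optimal accuracy of an $L$-list algorithm whose input is a tree and whose target is an arbitrary $K$-pruning. Lemma 1 gives $\alpha(\mathcal W,L)\ge\alpha_{\rm tree}$. Let $\mathcal F$ be $\mathcal U_\gamma$ or $\mathcal R_{\eta,k}$. Since $\mathcal F\subset\mathcal W$, we have $\alpha(\mathcal F,L)\ge\alpha(\mathcal W,L)$.

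It remains to turn an algorithm for $\mathcal F$ into one for trees. Given $T$, use Lemma 2 or Lemma 3, with groups of equal size, to build one dataset $X$ such that $(X,P)\in\mathcal F$ for every $K$-pruning $P$. Run the algorithm on $X$. Then choose a uniformly random representative of each group, and restrict the listed clusterings to the representatives.

For a target $P$, fix the best listed clustering of $X$ and its best matching. The expected fraction of representatives that this matching gets right equals the accuracy on $X$. Hence $\alpha_{\rm tree}\ge\alpha(\mathcal F,L)$. ∎

The following lemma lets us use targets with fewer than $K$ parts in the converse proofs.

**Lemma 4.** *Let $S$ be a tree, let $\xi>0$, and let $\mathcal F$ be $\mathcal U_\gamma$ or $\mathcal R_{\eta,k}$. There are a dataset $X$ and a subset $X'$, made of equal groups indexed by the leaves of $S$, with the following property. For every pruning $P$ of $S$ with at most $K-1$ parts, there is a pair $(X,C_P)\in\mathcal F$ such that*
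$$\mathrm{acc}(\hat C,C_P)\le\mathrm{acc}(\hat C|_{X'},P)+\xi\qquad\text{for every clustering }\hat C\text{ of }X.$$

*Proof.* Join $S$ and a second tree with $K$ leaves under a new root. The second tree has prunings of every size from $1$ to $K$, so $P$ extends to a $K$-pruning $C_P$. Apply Lemma 2 or Lemma 3, and make the groups of $S$ so large that the other groups have total mass at most $\xi$. ∎

The dataset $X$ does not depend on $P$, so neither does the algorithm's list.

## VI. Algorithm and Proof of Theorem 3

Order the points as the leaves of $T(X)$, and identify the $i$th point with the arc $[(i-1)/n,\,i/n)$ of a circle of length one. By Lemma 1, the true clusters are $K$ arcs.

It suffices to label the circle with at most $K$ labels, measuring overlaps by length. Indeed, we can then give point $i$ the label at $(i-1+U)/n$, with $U$ uniform in $[0,1)$. This preserves every overlap in expectation.

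Set $B=\max(1,b)$, $h=\lfloor\log R\rfloor$, $\tau=1/\log h$ and $\Lambda=h/(1-\tau)$. Then $B2^h\le K<B2^{h+1}$.

**Algorithm 1.** Cut the circle into $B$ equal cells. Use rule I with probability $1-2\tau$, and rules II and III with probability $\tau$ each.

- **Rule I.** For $j=0,\dots,h-1$, remove a block of length $s_j=2^{-j}/(B\Lambda)$ from the middle of each of the $B2^j$ remaining arcs. Give each block its own label, and give the remainder one more label. Rotate the labeling by a uniformly random amount.
- **Rule II.** Choose $j$ uniformly from $\{0,\dots,J\}$, where $J=\lceil\log(2\Lambda)\rceil$. Cut each cell into $2^j$ equal pieces, and give each piece its own label.
- **Rule III.** If $B\le4$, output any labeling with one label. Otherwise list one labeling for each of the $2^b$ sets of cells. In it, each maximal run of cells in the set has its own label, and all other cells share a label.

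For large $R$, every rule uses at most $K$ labels.

**Lemma 5.** *On $\mathcal W$, Algorithm 1 has expected accuracy at least $(1-o(1))(\log h)/h$.*

*Proof.* True arcs shorter than $\tau/(B2^h)$ have total length at most $2\tau$, and we ignore them. Let $c$ be any other true arc, of length $\mu$. We match $c$ only to a label contained in $c$, so different arcs never compete for a label. It suffices to show that the expected length matched to $c$ is at least $(1-o(1))\mu(\log h)/h$, uniformly in $c$.

Suppose first that $\mu\le1/(B\Lambda)$, and consider rule I. Each stage removes total length $1/\Lambda$, so length at least $\tau$ always remains. After stage $j$, any two blocks are therefore separated by a remaining arc of length at least $\tau2^{-j-1}/B$. Call an integer $j$ *useful* if
$$\frac1{\tau B\Lambda\mu}\le2^j\le\frac{\tau}{2B\mu}.\tag{3}$$
The left side exceeds $1$ and the right side is at most $2^{h-1}$, so every useful $j$ is a stage. The number of useful stages is at least $\log(\tau^2\Lambda/2)-1=(1-o(1))\log h$.

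By the right inequality in (3), $c$ cannot contain two blocks from useful stages. If it contains one, match it to that block. By the left inequality, a given block from a useful stage $j$ falls inside $c$ with probability $\mu-s_j\ge(1-\tau)\mu$. Each useful stage thus contributes at least $B2^js_j(1-\tau)\mu=(1-\tau)^2\mu/h$. Summing over useful stages proves the claim in this case.

Next suppose that $1/(B\Lambda)<\mu\le4/B$, and consider rule II. The least $j\ge0$ with $2^{-j}/B\le\mu/2$ is at most $J$, and it satisfies $2^{-j}/B\ge\mu/4$. For this $j$, the arc $c$ contains a whole piece. The expected matched length is at least $\tau\mu/(4(J+1))=\Omega(\mu/\log^2h)$, which is more than enough.

Finally suppose that $\mu>4/B$, which forces $B>4$. In rule III, take the set of cells whose closures lie in the interior of a true arc longer than $4/B$. Each such arc contains exactly one run, of length at least $\mu-2/B\ge\mu/2$. The expected matched length is at least $\tau\mu/2$, which again suffices. ∎

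For the converse, we show that a fixed clustering agrees with few levels of a complete tree.

**Lemma 6.** *Replace the leaves of a complete tree of height $h$ by equal groups, and let $Q_j$ be the partition into nodes of depth $j$. Every clustering $\hat C$ satisfies*
$$\frac1h\sum_{j=1}^h\mathrm{acc}(\hat C,Q_j)\le\frac{2+\log h}{h}.$$

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the masses of the clusters of $\hat C$, followed by zeros. Since $Q_j$ has $2^j$ parts of mass $2^{-j}$,
$$\mathrm{acc}(\hat C,Q_j)\le\sum_{i\le2^j}\min(s_i,2^{-j})\le\frac1h+\sum_{2^j/h<i\le2^j}s_i.$$
Each $i$ occurs in the last sum for at most $1+\log h$ values of $j$, and $\sum_is_i=1$. ∎

*Proof of Theorem 3.* Lemma 5 gives the lower bound on $\alpha$. For the upper bound, let $B'$ be the least power of two that is at least $\max(1,b)\log^2R$, and let
$$h'=\lfloor\log((K-1)/B')\rfloor=\log R-O(\log\log R).$$
Apply Lemma 4 to the complete tree with $B'2^{h'}\le K-1$ leaves. It has $B'$ disjoint subtrees of height $h'$. Form a random target by cutting each of them at an independent uniform depth in $\{1,\dots,h'\}$.

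Condition on the algorithm's list. The accuracy of any one member on $X'$ is at most the average of its accuracies on the $B'$ subtrees. These are independent variables in $[0,1]$, and Lemma 6 bounds their means. By Hoeffding's lemma, the expected maximum of $L$ such averages exceeds their largest mean by at most $\sqrt{\ln L/(2B')}$ [10, Ch. 2]. Letting $\xi\to0$, we obtain
$$\alpha(K,2^b)\le\frac{2+\log h'}{h'}+\frac1{\log R}=(1+o(1))\frac{\log\log R}{\log R}.\qquad∎$$

## VII. Algorithm and Proof of Theorem 4

Define $F_0(x)=x$ and $F_{d+1}(x)=x+F_d(x)^2$. Then $F_d(x)=\sum_Px^{|P|}$, where $P$ runs over the prunings of the complete tree of height $d$. Let $x_D$ be the unique positive solution of $F_D(x)=1$. Both of our bounds have main term $\log(1/x_D)$. We include a proof of the estimate that we need (cf. [7], [8]).

**Lemma 7.** *As $D\to\infty$, $x_D=\frac14+(1+o(1))\pi^2/D^2$. Consequently,*
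$$\log\frac1{x_D}=2-\frac{4\pi^2+o(1)}{D^2\ln2}.$$

*Proof.* If $x\le1/4$, then $F_d(x)\le1/2$ for all $d$. So $\beta=x_D-1/4$ is positive. The numbers $u_d=F_d(x_D)-1/2$ satisfy $u_{d+1}-u_d=u_d^2+\beta$, and they increase from $u_0=\beta-1/4$ to $u_D=1/2$. Hence $\beta\le1/D$, and
$$\int_{u_0}^{u_D}\frac{du}{u^2+\beta}=\frac{\pi+o(1)}{\sqrt\beta}.$$
For $u\in[u_d,u_{d+1}]$, we have
$$\frac{u^2+\beta}{u_{d+1}-u_d}=1+\theta\,(u+u_d),\qquad\text{where }\theta=\frac{u-u_d}{u_{d+1}-u_d}\in[0,1].$$
Each step therefore contributes between $1/2$ and $2$ to the integral. For small fixed $\zeta$, a step inside $[-\zeta,\zeta]$ contributes $1+O(\zeta)$. There are at most $1+\zeta^{-2}$ other steps, since a step with $|u_d|>\zeta$ has length at least $\zeta^2$. So the integral is $(1+o(1))D$, which gives the claim. ∎

**Algorithm 2.** Give each node $v$ of $T(X)$ the weight $w(v)=4K|v|/(\delta n)$, where $|v|$ is its number of leaves. Delete all proper descendants of nodes of weight less than $4$, and call the resulting tree $T'$. List all prunings of $T'$ with at most $K$ parts.

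**Lemma 8.** *On $\mathcal W$, the list of Algorithm 2 contains a clustering with error at most $\delta$. For every $D$ larger than an absolute constant, its size $L$ satisfies*
$$\frac{\log L}K\le\log\frac1{x_D}+\frac{16}{\delta2^D}.$$

*Proof.* In the true pruning, replace the parts that lie strictly below a leaf of $T'$ by that leaf. The result is listed. At most $K$ leaves are involved, each of mass less than $\delta/K$, so the error is at most $\delta$.

Write $x=x_D$ and $F_d=F_d(x)$. Define $G(v)=x$ at the leaves of $T'$, and $G(v)=x+G(v_0)G(v_1)$ at a node with children $v_0,v_1$. Then $G(\text{root})$ is the sum of $x^{|P|}$ over all prunings of $T'$, so $L\le G(\text{root})\,x^{-K}$.

We first bound $G$ at nodes of small weight. Let $\phi$ be the piecewise linear function on $[0,2^D]$ that interpolates $\phi(0)=F_0$ and $\phi(2^d)=F_d$ for $1\le d\le D$. It is increasing. We have
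$$F_{d+1}-F_d=(F_d+F_{d-1})(F_d-F_{d-1}).$$
Here $F_d\le1$ for $d\le D$, and $F_0+F_1\le1$ for large $D$ by Lemma 7. So the successive slopes do not increase, and $\phi$ is concave. Moreover,
$$x+\phi(w/2)^2\le\phi(w)\qquad(4\le w\le2^D).\tag{4}$$
This holds with equality at powers of two, and between them the left side is convex while the right side is linear.

We claim that $G(v)\le\phi(w(v))$ whenever $w(v)\le2^D$. At a leaf, $G(v)=\phi(0)$. An internal node has weight $w\ge4$, and its children have weights $w_0+w_1=w$. Concavity and the AM–GM inequality give $\phi(w_0)\phi(w_1)\le\phi(w/2)^2$. The claim follows by induction from (4).

Call $v$ *heavy* if $w(v)>2^{D-1}$. Every other node has $G(v)\le f$, where $f=F_{D-1}$ satisfies $x+f^2=1$. For heavy $v$, let $\kappa(v)\ge1$ count the heavy nodes in its subtree that have no heavy child. We show by induction that $G(v)\le M$, where $M=2^{2\kappa(v)-1}$.

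- If $v$ has no heavy child, then $G(v)\le x+f^2=1$.
- If $v$ has one heavy child, then $G(v)\le1-f^2+fM\le M$, since $M\ge2\ge1+f$.
- If $v$ has two heavy children, then $G(v)\le1+M/2\le M$.

The nodes counted by $\kappa$ are disjoint, and the root has weight $4K/\delta$. So a heavy root has $\kappa\le8K/(\delta2^D)$. Whether or not the root is heavy, $\log G(\text{root})\le16K/(\delta2^D)$. ∎

**Lemma 9.** *Let $H_2$ be the binary entropy function. For $D\ge1$ and $0<\delta\le1/16$,*
$$\liminf_{K\to\infty}\frac{\log L(K,\delta)}K\ge\log\frac1{x_D}-2^DH_2(8\delta).$$

*Proof.* Give each pruning $P$ of the complete tree of height $D$ probability $x_D^{|P|}$. Let $\nu\ge1$ be the mean number of parts. Fix a small $\zeta>0$, and let $S$ be formed by joining $B=\lfloor(1-\zeta)K/\nu\rfloor$ copies of this tree. It has $N=B2^D\le K2^D$ leaves.

Prune the copies independently. Call the resulting target *typical* if its number of parts lies between $(1-2\zeta)K$ and $K-1$. By the law of large numbers, this has probability tending to one. Each typical target has probability at most $x_D^{(1-2\zeta)K}$.

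Let $L=L(K,\delta)$, take an $L$-list algorithm with expected error at most $3\delta/2$, and apply Lemma 4 with $\xi=\delta/2$. Say that a clustering *covers* a target if its error on $X'$ is at most $4\delta$. By Markov's inequality, the list covers each typical target with probability at least $1/2$. So for large $K$, some fixed list covers typical targets of total probability at least $1/3$.

We now bound the number of targets that one clustering covers. Two such targets $P$ and $P'$ have error at most $8\delta$ against each other. Let $I(P)$ be the set of nodes strictly above the parts of $P$. This set determines $P$.

The maximal nodes of $P\cup P'$ partition the leaves. Each such node is a part of one pruning and is divided into $t\ge1$ parts by the other. It contributes $t-1$ nodes to $I(P)\triangle I(P')$, and every matching gets at least $t-1$ of its leaves wrong. Hence $|I(P)\triangle I(P')|\le8\delta N$.

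Since $S$ has fewer than $N$ internal nodes, one clustering covers at most $\sum_{i\le8\delta N}\binom Ni\le2^{NH_2(8\delta)}$ targets. Therefore
$$\tfrac13\le L\cdot2^{K2^DH_2(8\delta)}\cdot x_D^{(1-2\zeta)K}.$$
Take logarithms, let $K\to\infty$, and then let $\zeta\to0$. ∎

*Proof of Theorem 4.* Put $\Delta=\log(1/\delta)$. Use $D=\lceil\Delta+3\log\Delta\rceil$ in Lemma 8 and $D=\lfloor\Delta-4\log\Delta\rfloor$ in Lemma 9. Both correction terms are $O(\Delta^{-3})$. In both cases $D=(1+o(1))\ln(1/\delta)/\ln2$, so Lemma 7 gives the stated expression. ∎

## VIII. Conclusion

The guarantee of [1] depends on knowing $N_p$ and on the exact threshold in LM-separability. If either is given up, the optimal worst-case accuracy is that of an algorithm that knows only a tree containing the clusters. We determined the exact list size for zero error and the asymptotics of this accuracy near zero and near one. The intermediate part of the tradeoff remains open.

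These are worst-case results, and they do not rule out tuning $N_p$ successfully on typical data. The datasets of Lemma 2 use widely different distance scales, and they have more points than candidate clusterings. The second feature is unavoidable, because running MSE for every $N_p$ gives a list of fewer than $n$ clusterings that contains all the unambiguous ones. It would be interesting to find the tradeoff under a bound on $n$ or on the ratio of distances.

## Appendix

### A. Deterministic Algorithms

Against a deterministic algorithm, the target can be chosen after the output is known. This removes the factor $\log\log K$ in Theorem 3.

**Theorem 5.** *On each of $\mathcal U_\gamma$, $\mathcal R_{\eta,k}$ with $\eta>0$, and $\mathcal W$, the optimal worst-case accuracy of a deterministic algorithm with one output is $\Theta(1/\log K)$, with absolute constants.*

The upper bound follows from Lemma 4 and the next lemma with $h=\lfloor\log(K-1)\rfloor$. The lower bound is Lemma 11. Bounded $K$ needs no argument, since the output $\{X\}$ has accuracy at least $1/K$.

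**Lemma 10.** *Replace the leaves of a complete tree of height $h\ge2$ by equal groups. For every clustering $\hat C$, there is a pruning $P$ with $\mathrm{acc}(\hat C,P)\le140/h+4/h^2$.*

*Proof.* We build $P$ in phases $t=1,\dots,\lfloor\log h\rfloor$. Phase $t$ uses the next $w_t=\lfloor h/2^t\rfloor\ge h/2^{t+1}$ levels of the tree, which is possible because $\sum_tw_t\le h$. It starts with an active set $Y_t$ of mass $p_t\le4^{1-t}$ that is a union of nodes from an earlier level. Initially all points are active.

Let $s_i$ be the mass of the part of the $i$th cluster of $\hat C$ that lies in $Y_t$. Put $\lambda=14/w_t$. For a level $j$ of this phase, let
$$y_{ij}=\begin{cases}\sqrt{\lambda2^{-j}s_i}&\text{if }s_i>\lambda2^{-j},\\0&\text{otherwise.}\end{cases}$$
For fixed $i$, the nonzero terms are less than $s_i$ and decrease with ratio $2^{-1/2}$. Hence $\sum_jy_{ij}\le3.5s_i$. We can therefore choose a level $j$ of this phase with $\sum_iy_{ij}\le3.5p_t/w_t$.

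Call a node of level $j$ inside $Y_t$ *bad* if, for some $i$ with $y_{ij}>0$, it shares mass more than $y_{ij}$ with cluster $i$. Cluster $i$ makes at most $s_i/y_{ij}$ nodes bad, and their total mass is at most $2^{-j}s_i/y_{ij}=y_{ij}/\lambda$. So the bad nodes have mass at most $p_t/4$. They form $Y_{t+1}$, and the other level-$j$ nodes of $Y_t$ are added to $P$.

A node added in this phase and matched to cluster $i$ contributes at most $\lambda2^{-j}+y_{ij}$. At most $2^jp_t$ nodes are added, and each cluster is matched at most once. The phase therefore contributes at most
$$\lambda p_t+3.5\,p_t/w_t=17.5\,p_t/w_t\le140\cdot2^{-t}/h$$
to any matching. After the last phase, add the remaining bad nodes to $P$. Their mass is at most $4^{-\lfloor\log h\rfloor}\le4/h^2$. ∎

**Lemma 11.** *For large $K$, a deterministic algorithm with one output has accuracy at least $1/(2048\log K)$ on $\mathcal W$.*

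*Proof.* Number the points in the leaf order of $T(X)$, so that true clusters are intervals. Let $h=\lfloor\log K\rfloor$, $\sigma=\lceil4n/(hK)\rceil$ and $\ell_t=h\sigma2^t$. Consider each $t\ge0$ with $\ell_t\le n$. These satisfy $2^t\le K/4$, so $t<h$.

For each such $t$, cut the points into consecutive windows of $\ell_t$ points, ignoring an incomplete last window. In each window, give a new label to the points whose index is congruent to $t$ modulo $h$. This uses at most $\sum_tn/\ell_t\le K/2$ labels. The remaining points share one more label.

Call a true cluster $c$ *large* if $|c|\ge2\ell_0$. For the $t$ with $2\ell_t\le|c|<4\ell_t$, such a cluster contains a whole window. It therefore contains a label with at least $|c|/(4h)$ points. If large clusters hold at least half the points, the accuracy is at least $1/(8h)$.

Otherwise, let $Y$ be the set of points that were labeled at scale $t=0$ and lie outside large clusters. Since $n\ge K$, we have $\ell_0\le(h+4)n/K\le n/8$ for large $K$. So at least $7n/(8h)$ points were labeled at scale $0$. A large cluster $c$ contains at most $|c|/h+1\le3|c|/(2h)$ of them. Hence $|Y|\ge n/(8h)$.

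Let $w_{ic}$ count the points of $Y$ with label $i$ in cluster $c$. All row and column sums are at most $2\sigma$, so the numbers $w_{ic}/(2\sigma)$ form a fractional matching. The bipartite matching polytope is integral, so some matching gets at least $\sum w_{ic}^2/(2\sigma)$ points right.

Windows and clusters are both intervals, so at most $2K$ of the integers $w_{ic}$ are nonzero. Thus $\sum w_{ic}^2\ge\max\big(|Y|,\,|Y|^2/(2K)\big)$. If $\sigma=1$, the first term gives at least $n/(16h)$ correct points. If $\sigma\ge2$, then $\sigma\le8n/(hK)$, and the second term gives at least $n/(2048h)$. ∎
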